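\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{enumerate}

\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathbf i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{twr}{Theorem}[section]
\newtheorem{lem}[twr]{Lemma}
\newtheorem{prop}[twr]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[twr]{Remark}

\begin{document}

\title{Two-sided moment estimates for chaoses\\ with dependent coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove two-sided bounds for moments and tails of decoupled chaoses of any order
generated by independent random vectors whose coordinates may be dependent.
We assume that the monomials in the coordinates of each vector satisfy
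$\|X^\alpha\|_2\le A^{|\alpha|}\|X^\alpha\|_1$.
For nonnegative vectors and coefficients, the $L_p$ norm is comparable to the maximum
of the multilinear form over sets determined by moments of linear forms.
For unconditional vectors and real coefficients, it is comparable to the largest
$L_p$ norm of a Rademacher chaos with deterministic weights from such sets.
The constants depend only on $A$ and the order.
Under a reverse Cauchy--Schwarz inequality for monomials, the bounds extend to
undecoupled chaoses (tetrahedral ones in the case of real coefficients).
If only the single coordinates have regularly growing moments, the upper bound for
nonnegative decoupled chaoses holds with the sets taken at level $p\ln(ep)$ instead
of $p$, and this order is optimal.

\medskip\noindent
\textbf{\textit{AMS MSC 2010:}} 60E15
\end{abstract}

\section{Introduction}

A decoupled chaos of order $d$ is a random variable
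\[
S=\sum_{1\le i_1,\ldots,i_d\le n}a_{i_1,\ldots,i_d}X^{(1)}_{i_1}\cdots X^{(d)}_{i_d},
\]
where $X^{(1)},\ldots,X^{(d)}$ are independent random vectors in $\R^n$.
In an undecoupled chaos one vector fills all $d$ places. The basic problem is to
determine $\|S\|_p$ up to constants independent of $n$, $p$ and the coefficients.

For vectors with independent coordinates much is known. Lata{\l}a treated sums
\cite{La97} and Gaussian chaoses \cite{La06}. Variables with logarithmically concave
tails were studied in \cite{LL,AL}, and those with logarithmically convex tails in
\cite{KL}. Meller \cite{Me16} solved the problem for nonnegative coefficients and
nonnegative variables such that
\begin{equation}\label{one}
\|X_i\|_{2p}\le A\|X_i\|_p\qquad\mbox{for all }p\ge1.
\end{equation}
He later solved it for real coefficients and symmetric variables satisfying
\eqref{one}, first in order two \cite{Me19} and recently in every order \cite{Me26}.
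These proofs replace each coordinate by a product of variables with logarithmically
concave tails, a step that relies on independence.

For dependent coordinates there are two-sided estimates of order one for
unconditional log-concave vectors \cite{La12}. In higher orders there are upper
bounds under concentration or Sobolev-type assumptions \cite{Ad,AW}. We know of no
two-sided estimates of higher order for dependent coordinates under a moment growth
condition alone.

Here we obtain such estimates in both of Meller's settings. We drop the independence
of the coordinates and impose the moment condition on monomials:
\begin{equation}\label{M}
\|X^\alpha\|_2\le A^{|\alpha|}\|X^\alpha\|_1
\qquad\mbox{for all }\alpha\in\{0,1,\ldots\}^n,
\end{equation}
where $X^\alpha=\prod_iX_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$.
For independent coordinates this is equivalent to \eqref{one}, up to the value of $A$.
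It also holds for every image of a log-concave vector under a polynomial map of
bounded degree. We show that under \eqref{M} the moduli $|X^{(r)}_i|$ can be replaced
by deterministic numbers, and that the admissible numbers are determined by sums of
order one. For real coefficients we keep the symmetry assumption, in the form of
unconditionality.

We also determine what is left of the nonnegative theorem under \eqref{one} alone.
One loses a factor $\ln p$ in the order of the moment. This loss cannot be avoided
even if all nonnegative linear forms satisfy \eqref{one}.

The idea is to expand a power of the chaos one factor at a time. Each new variable is
compared with its mean under a measure reweighted by the earlier factors, and
\eqref{M} keeps all these means in one deterministic set. Expanding moments and
conditioning on earlier factors is the method of Janson, Oleszkiewicz and Ruci\'nski
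\cite{JOR} for subgraph counts, and the reweighting resembles Cover's universal
portfolio \cite{Co}. For real coefficients we show that the partial derivatives of
the chaos, taken with complex signs, again satisfy \eqref{M}. The nonnegative
argument can then be applied to their moduli.

\section{Notation and main results}

We write $\|Y\|_p=(\E|Y|^p)^{1/p}$, $\R_+=[0,\infty)$ and $|x|_2$ for the Euclidean
norm. Products, real powers, absolute values and inequalities of vectors are taken
coordinatewise. All random vectors have finite moments of all orders, and $A\ge1$.
The letters $C,c$ denote positive constants whose values may change between
occurrences. They are universal unless parameters are indicated. The relation
$\sim_{A,d}$ means comparability up to a factor $C(A,d)$.

A random vector is \emph{unconditional} if its law is invariant under changes of
signs of the coordinates. By $\eps,\eps^{(1)},\ldots,\eps^{(d)}$ we denote
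independent vectors of independent random signs, independent of everything else.
For $\ii=(i_1,\ldots,i_d)$ put
\[
a(x^{(1)},\ldots,x^{(d)})=\sum_{\ii}a_{\ii}\,x^{(1)}_{i_1}\cdots x^{(d)}_{i_d},
\qquad S=a(X^{(1)},\ldots,X^{(d)}).
\]
For $p\ge1$ we use a positive version of the $L_p$ centroid body of \cite{LZ},
\[
Z^+_p(X)=\bigl\{v\in\R_+^n:\ \ip tv\le\|\ip t{|X|}\|_p\ \mbox{ for all }t\in\R_+^n\bigr\},
\]
and we define
\begin{align*}
\Phi_p(a)&=\sup\bigl\{a(v^{(1)},\ldots,v^{(d)}):\ v^{(r)}\in Z^+_p(X^{(r)})\bigr\},\\
\Psi_p(a)&=\sup\bigl\{\|a(v^{(1)}\eps^{(1)},\ldots,v^{(d)}\eps^{(d)})\|_p:\
v^{(r)}\in Z^+_p(X^{(r)})\bigr\}.
\end{align*}

\begin{twr}\label{pos}
Let $X^{(1)},\ldots,X^{(d)}$ be independent nonnegative random vectors satisfying
\eqref{M}. For all nonnegative coefficients and all $p\ge1$,
\[
\Phi_p(a)\le\|S\|_p\le A^{2d}\,\Phi_p(a).
\]
\end{twr}

Our main result is the counterpart for real coefficients.

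\begin{twr}\label{sign}
Let $X^{(1)},\ldots,X^{(d)}$ be independent unconditional random vectors satisfying
\eqref{M}. For all real coefficients and all $p\ge1$,
\[
\Psi_p(a)\le\|S\|_p\le C(A,d)\,\Psi_p(a).
\]
\end{twr}

The random signs can be removed from $\Psi_p$. For a partition
$\mathcal J=\{I_1,\ldots,I_k\}$ of $\{1,\ldots,d\}$ let
\[
\|(b_\ii)\|_{\mathcal J,p}=\sum_{s_1\in I_1,\ldots,s_k\in I_k}
\sup\sum_\ii b_\ii\prod_{l=1}^kx^l_{\ii_{I_l}},\qquad \ii_I=(i_r)_{r\in I}.
\]
The supremum runs over arrays $x^l$ of Euclidean norm at most $\sqrt p$ in which
every slice obtained by fixing $i_{s_l}$ has Euclidean norm at most $1$. For $p\ge2$
one has $\|b(\eps^{(1)},\ldots,\eps^{(d)})\|_p\sim_d\sum_{\mathcal J}\|b\|_{\mathcal J,p}$,
by \cite{AL} for $d\le3$ and by \cite[Corollary 1.3]{Me26} for all $d$.
Thus, for $p\ge2$, Theorem \ref{sign} gives the deterministic formula
\begin{equation}\label{explicit}
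\|S\|_p\sim_{A,d}\ \sup_{v^{(r)}\in Z^+_p(X^{(r)})}\ \sum_{\mathcal J}
\bigl\|\bigl(a_\ii v^{(1)}_{i_1}\cdots v^{(d)}_{i_d}\bigr)\bigr\|_{\mathcal J,p}.
\end{equation}
This is the only place where we use \cite{AL} or \cite{Me26}. For independent
coordinates, deterministic multipliers combined with random signs also appear in the
proofs of \cite[Sections 5 and 6]{Me26}.

\begin{rem}\label{V}
In each argument, the functions maximized in $\Phi_p$ (for nonnegative $a$) and in
$\Psi_p$ are suprema of linear functionals with nonnegative coefficients. For
$\Psi_p$ this holds because the function is an unconditional seminorm. Hence
$Z^+_p(X)$ may be replaced by any $V\subset\R_+^n$ such that
$\sup_{v\in V}\ip tv$ and $\|\ip t{|X|}\|_p$ agree up to a factor $L$ for all
$t\ge0$. Doing so for all $d$ vectors costs a factor $L^d$.

For independent nonnegative coordinates of mean one satisfying \eqref{one}, the order
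one case of \cite{Me16} allows
$V=\{(1+u_i)_i:\ u\ge0,\ \prod_i\Pro(X_i\ge u_i)\ge e^{-p}\}$.
Theorem \ref{pos} then gives the theorem of \cite{Me16} in all orders.
For a centered Gaussian vector with any covariance matrix $\Sigma$, Gaussian
concentration allows
$V=\{(\sqrt{\Sigma_{ii}})_i+|\Sigma^{1/2}h|:\ |h|_2\le\sqrt p\}$.
\end{rem}

The same quantities describe the tails.

\begin{twr}\label{tails}
Put $\Theta_p=\Phi_p(a)$ in the setting of Theorem \ref{pos} and $\Theta_p=\Psi_p(a)$
in the setting of Theorem \ref{sign}. For all $p\ge1$,
\[
\Pro\bigl(|S|>C(A,d)\Theta_p\bigr)\le e^{-p},\qquad
\Pro\bigl(|S|\ge c(A,d)\Theta_p\bigr)\ge\min\bigl(c(A,d),e^{-p}\bigr).
\]
\end{twr}

We turn to undecoupled chaoses. Here the lower bound needs more than \eqref{M}:
a vector uniform on $\{(1,0),(0,1)\}$ satisfies \eqref{M}, but $X_1X_2=0$.
We use the reverse Cauchy--Schwarz inequality
\begin{equation}\label{MM}
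\|X^\alpha\|_2\|X^\beta\|_2\le A^{|\alpha|+|\beta|}\|X^{\alpha+\beta}\|_1
\qquad\mbox{for all }\alpha,\beta,
\end{equation}
which contains \eqref{M} as the case $\beta=0$. By Lemma \ref{examples}, it holds for
independent coordinates satisfying \eqref{one} and for polynomial images of
log-concave vectors.

\begin{twr}\label{undec}
Let $X$ satisfy \eqref{M} and take $X^{(1)}=\ldots=X^{(d)}=X$, so that
$S=a(X,\ldots,X)$. Assume one of the following.
\begin{enumerate}[(i)]
\item The vector $X$ and the coefficients are nonnegative, and $\Theta_p=\Phi_p(a)$.
\item The vector $X$ is unconditional, the array $(a_\ii)$ is real, symmetric and
zero whenever two indices coincide, and $\Theta_p=\Psi_p(a)$.
\end{enumerate}
Then $\|S\|_p\le C(A,d)\Theta_p$ for $p\ge1$. If $X$ satisfies \eqref{MM}, then
$\|S\|_p\sim_{A,d}\Theta_p$ and both bounds of Theorem \ref{tails} hold.
\end{twr}

The last two theorems describe nonnegative chaoses without condition \eqref{M}.

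\begin{twr}\label{general}
Let $X^{(1)},\ldots,X^{(d)}$ be any independent nonnegative random vectors with
finite moments, and let the coefficients be nonnegative.
\begin{enumerate}[(i)]
\item For every integer $p\ge1$ and every $0<\kappa\le1$,
\[
\Phi_p(a)\le\|S\|_p\le\sup a(w^{(1)},\ldots,w^{(d)}),
\]
where the supremum is over $w^{(r)}\ge0$ with
$(w^{(r)})^{1+\kappa}\in Z^+_{p/\kappa}\bigl((X^{(r)})^{1+\kappa}\bigr)$.
\item If every coordinate $X^{(r)}_i$ satisfies \eqref{one}, then for all $p\ge1$,
\[
\Phi_p(a)\le\|S\|_p\le(2A^{12})^d\,\Phi_{p\ln(ep)}(a).
\]
\end{enumerate}
\end{twr}

\begin{twr}\label{optimal}
For every $M>0$ there is $\theta>0$ with the following property. For all sufficiently
large $p$ there are $n$ and a nonnegative random vector $X$ in $\R^n$ such that
\begin{equation}\label{lin}
\|\ip tX\|_{2q}\le100\,\|\ip tX\|_q\qquad\mbox{for all }t\in\R_+^n,\ q\ge1,
\end{equation}
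while for an independent copy $X'$ of $X$,
\[
\|\ip X{X'}\|_p\ge M\sup\bigl\{\ip uv:\ u,v\in Z^+_{\theta p\ln p}(X)\bigr\}>0.
\]
\end{twr}

So $p\ln(ep)$ in Theorem \ref{general} cannot be replaced by any function of smaller
order, and \eqref{M} in Theorem \ref{pos} cannot be replaced by \eqref{lin}. We do
not claim that \eqref{M} is necessary for an individual vector.

\section{Preliminaries}

We begin with the sets $Z_p^+$. As usual, $1/p+1/p'=1$.

\begin{lem}\label{dual}
\begin{enumerate}[(i)]
\item Let $X\ge0$. A vector $v\ge0$ lies in $Z^+_p(X)$ if and only if $v\le\E fX$ for
some random variable $f\ge0$ with $\|f\|_{p'}\le1$. The set $Z_p^+(X)$ is compact and
convex, contains $\E X$, and $\sup_{v\in Z^+_p(X)}\ip tv=\|\ip tX\|_p$ for $t\ge0$.
\item Let $N\colon(\R_+^n)^d\to\R_+$ be continuous and, in each argument, a supremum
of linear functionals with nonnegative coefficients. If $X^{(1)},\ldots,X^{(d)}$ are
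independent and nonnegative and $v^{(r)}\in Z^+_p(X^{(r)})$, then
\[
N(v^{(1)},\ldots,v^{(d)})\le\|N(X^{(1)},\ldots,X^{(d)})\|_p.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) The set $D=\{\E fX:f\ge0,\ \|f\|_{p'}\le1\}$ is convex, and it is compact by the
Banach--Alaoglu theorem. The closed convex set $D-\R_+^n$ has support function
$\|\ip tX\|_p$ for $t\ge0$ and $+\infty$ for other $t$. Hence
$Z_p^+(X)=(D-\R_+^n)\cap\R_+^n$, which gives all the claims.

(ii) If $d=1$ and $N=\sup_{t\in T}\ip t\cdot$ with $T\subset\R_+^n$, then
$N(v)\le\sup_{t\in T}\|\ip tX\|_p\le\|N(X)\|_p$. In general, apply this to one
argument at a time and use Fubini's theorem.
\end{proof}

Part (ii) proves the lower bounds in Theorems \ref{pos}, \ref{sign} and
\ref{general}. For Theorem \ref{sign} we use that $X^{(r)}$ has the law of
$|X^{(r)}|\eps^{(r)}$.

We call a polynomial \emph{positive} if all its coefficients are nonnegative.

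\begin{lem}\label{poly}
Let $X\ge0$ satisfy \eqref{M}, let $P$ be a positive polynomial of degree at most
$m$, and let $p\ge1$.
\begin{enumerate}[(i)]
\item We have $\|P(X)\|_{2p}\le A^{2m}\|P(X)\|_p$, and
$\|P(X)\|_{2^s}\le A^{sm}\,\E P(X)$ for integers $s\ge0$.
\item If $m\le p$ and $\E P(X)>0$, then $\E[P(X)X]/\E P(X)\in A^2Z^+_p(X)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The triangle inequality and \eqref{M} give $\|P(X)\|_2\le A^m\E P(X)$. Applied to
$P^j$, this becomes $\|P(X)\|_{2j}\le A^m\|P(X)\|_j$ for integers $j\ge1$. Iterate,
and note that $2p\le4\lfloor p\rfloor$.

(ii) Let $f=P(X)/\E P(X)$. If $p\ge2$, then
$\|f\|_{p'}\le\|f\|_1^{1-2/p}\|f\|_2^{2/p}\le A^2$ and Lemma \ref{dual}(i) applies.
If $p<2$, then $P$ has degree at most one, so for $t\ge0$,
\[
\E f\ip tX\le\|f\|_2\|\ip tX\|_2\le A^2\|\ip tX\|_1.\qedhere
\]
\end{proof}

The next lemma supplies examples and is not needed for the main estimates. The case
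$\beta=0$ of part (iii) is the known Khintchine inequality for polynomials, see
\cite{Bo,CW}.

\begin{lem}\label{examples}
\begin{enumerate}[(i)]
\item A single variable satisfying \eqref{one} satisfies \eqref{MM}. Each of the
conditions \eqref{M}, \eqref{MM} is preserved, with the same $A$, when independent
vectors are joined into one.
\item If $X\ge0$ satisfies \eqref{M} or \eqref{MM} and $P_j$ are positive polynomials
of degree at most $k$, then $(P_j(X))_j$ satisfies the same condition with $A^k$.
\item If $Y$ is log-concave and $P_j$ are real polynomials of degree at most $k$,
then $(P_j(Y))_j$ satisfies \eqref{MM} with $A=C^k$. So do $(|P_j(Y)|)_j$ and
$(\eps_jP_j(Y))_j$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from $\E|X|^j\,\E|X|^l\le\E|X|^{j+l}$ and from the factorization of
moments. For (ii), expand the two monomials in the $P_j(X)$ and apply the triangle
inequality in $L_2$.

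For (iii) it suffices to show that
\begin{equation}\label{PQ}
\int P^2d\mu\int Q^2d\mu\le\Bigl(C^m\int|PQ|\,d\mu\Bigr)^2
\end{equation}
for log-concave $\mu$ and polynomials with $\deg P+\deg Q\le m$, where $m\ge1$.
Restricting to the affine hull of the support and truncating, we may assume that
$\mu$ has a compactly supported density. We use the localization theorem
\cite[Theorem 2.7]{KLS}: for continuous $f_1,\ldots,f_4\ge0$, the inequality
$\int f_1\int f_2\le\int f_3\int f_4$ holds for all such measures if it holds on all
segments with exponential weights.

After an affine change of variable, such a weight is a multiple of
$e^{-\gamma t}dt$ on $[0,L]$, where either $L=1$ and $0\le\gamma\le m$, or $L>1$ and
$\gamma=m$. For $P=b\prod_j(t-z_j)$ put $\mathcal M(P)=|b|\prod_j(1+|z_j|)$. Then
\[
\int_0^LP^2e^{-\gamma t}dt
\le\mathcal M(P)^2\Bigl(1+\int_0^\infty t^{2m}e^{-mt}dt\Bigr)
\le(1+4^m)\mathcal M(P)^2,
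\]
and likewise for $Q$. The function $z\mapsto\int_0^1\ln|t-z|\,dt-\ln(1+|z|)$ is
continuous on $\mathbb C$ and vanishes at infinity, so it is bounded. Jensen's
inequality therefore gives
\[
\int_0^L|PQ|e^{-\gamma t}dt\ge e^{-m}\exp\int_0^1\ln|PQ|\,dt
\ge c^m\mathcal M(P)\mathcal M(Q).
\]
This proves \eqref{PQ}.
\end{proof}

A \emph{Steinhaus vector} has independent coordinates, uniform on the complex unit
circle. All Steinhaus vectors below are independent of each other and of everything
else. With these complex signs, \eqref{M} passes to arbitrary polynomials.

\begin{lem}\label{stein}
Let $R\ge0$ satisfy \eqref{M}, let $\zeta$ be a Steinhaus vector, and let
$Q_j\in\mathbb C[z_1,\ldots,z_n]$ have degree at most $k$. Then $(|Q_j(R\zeta)|)_j$
satisfies \eqref{M} with constant $(2A^2)^k$.
\end{lem}

\begin{proof}
Write $Q=\prod_jQ_j^{\alpha_j}=\sum_\gamma b_\gamma z^\gamma$. Its degree is at most
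$m=k|\alpha|$. The monomials $\zeta^\gamma$ are orthonormal, so
\begin{equation}\label{parseval}
\E_\zeta|Q(R\zeta)|^2=\sum_\gamma|b_\gamma|^2R^{2\gamma}=:P(R),
\end{equation}
where $P$ is positive and has degree at most $2m$. A multiindex of size at most $2m$
has at most $4^m$ decompositions $\gamma+\gamma'$. Applying \eqref{parseval} to $Q^2$
and the Cauchy--Schwarz inequality to each coefficient of $Q^2$, we get the familiar
bound $\E_\zeta|Q(R\zeta)|^4\le4^mP(R)^2$. By Lemma \ref{poly}(i), the variable
$W=|Q(R\zeta)|$ satisfies
\[
\E W^4\le4^mA^{4m}(\E W^2)^2.
\]
Since $\|W\|_2\le\|W\|_1^{1/3}\|W\|_4^{2/3}$, it follows that
$\|W\|_2\le(2A^2)^m\|W\|_1$.
\end{proof}

Our main tool is the following lemma. It assumes no independence at all, and it
allows nonlinear kernels.

\begin{lem}\label{key}
Let each of the nonnegative vectors $X^{(1)},\ldots,X^{(d)}$ satisfy \eqref{M}, their
joint law being arbitrary. Let $k\ge1$, and let $h_\ii\colon\R_+^d\to\R_+$ be
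continuous functions, nondecreasing in each variable, with
$h_\ii(\lambda x)\le\lambda^kh_\ii(x)$ for $\lambda\ge1$. Put
\[
H(x^{(1)},\ldots,x^{(d)})=\sum_\ii h_\ii\bigl(x^{(1)}_{i_1},\ldots,x^{(d)}_{i_d}\bigr).
\]
Then for $p\ge1$ and $s=\lceil\log_2(kd)\rceil$,
\[
\|H(X^{(1)},\ldots,X^{(d)})\|_p\le A^{2k}(2A^s)^{kd}
\sup_{v^{(r)}\in Z^+_p(X^{(r)})}H(v^{(1)},\ldots,v^{(d)}).
\]
\end{lem}

\begin{proof}
Consider first one vector $X\ge0$ satisfying \eqref{M}. To each word $\sigma$ in the
alphabet $\{1,\ldots,n\}$, of length $|\sigma|$, we attach a polynomial $P_\sigma$
and a vector $w(\sigma)$ by the recursion
\[
P_\emptyset=1,\qquad w(\sigma)=\frac{\E[P_\sigma(X)X]}{\E P_\sigma(X)},\qquad
P_{\sigma j}(x)=P_\sigma(x)\Bigl(1+\frac{x_j}{w_j(\sigma)}\Bigr).
\]
Since $P_\sigma\ge1$ on $\R_+^n$, we have $w_j(\sigma)=0$ only if $X_j=0$ a.s. In
that case we set $P_{\sigma j}=P_\sigma$. Each $P_\sigma$ is positive, its degree is
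at most $|\sigma|$, and $\E P_{\sigma j}(X)\le2\E P_\sigma(X)$. Lemma \ref{poly}
gives
\begin{equation}\label{words}
\|P_\sigma(X)\|_{kd}\le(2A^s)^{|\sigma|},\qquad
w(\sigma)\in A^2Z^+_p(X)\ \mbox{ if }|\sigma|\le p.
\end{equation}
Let $P^{(r)}_\sigma$ and $w^{(r)}(\sigma)$ be these objects for $X=X^{(r)}$.

Let $m=\lceil p\rceil$ and let $M$ be the supremum in the statement. Given
multiindices $\ii^1,\ldots,\ii^m$, let $\sigma^r_l$ be the word $i^1_r\ldots i^l_r$
formed by the $r$-th entries of the first $l$ of them. Put
\[
c_l=h_{\ii^l}\Bigl(w^{(1)}_{i^l_1}(\sigma^1_{l-1}),\ldots,
w^{(d)}_{i^l_d}(\sigma^d_{l-1})\Bigr),\qquad
\lambda_l=\prod_{r=1}^d
\frac{P^{(r)}_{\sigma^r_l}(X^{(r)})}{P^{(r)}_{\sigma^r_{l-1}}(X^{(r)})}.
\]
The number $c_l$ is deterministic and depends only on $\ii^1,\ldots,\ii^l$. Since
$l-1\le p$, \eqref{words} shows that for fixed $\ii^1,\ldots,\ii^{l-1}$,
\begin{equation}\label{sumc}
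\sum_{\ii^l}c_l=H\bigl(w^{(1)}(\sigma^1_{l-1}),\ldots,w^{(d)}(\sigma^d_{l-1})\bigr)
\le A^{2k}M.
\end{equation}
Almost surely $\lambda_l\ge1$ and
$X^{(r)}_{i^l_r}\le\lambda_lw^{(r)}_{i^l_r}(\sigma^r_{l-1})$ for every $r$. Hence
\[
h_{\ii^l}\bigl(X^{(1)}_{i^l_1},\ldots,X^{(d)}_{i^l_d}\bigr)\le\lambda_l^kc_l.
\]
The product of the $\lambda_l$ telescopes. By H\"older's inequality and \eqref{words},
\begin{align*}
\E H(X^{(1)},\ldots,X^{(d)})^m
&\le\sum_{\ii^1,\ldots,\ii^m}c_1\cdots c_m\,
\E\prod_{r=1}^dP^{(r)}_{\sigma^r_m}(X^{(r)})^k\\
&\le(2A^s)^{kdm}\sum_{\ii^1,\ldots,\ii^m}c_1\cdots c_m.
\end{align*}
Sum over $\ii^m$, then over $\ii^{m-1}$, and so on. By \eqref{sumc}, the last sum is
at most $(A^{2k}M)^m$.
\end{proof}

\section{Proofs of the two-sided estimates}

\begin{proof}[Proof of Theorem \ref{pos}]
Let $0\le j\le p$ be an integer. Then $S^j$ is a combination, with nonnegative
coefficients, of products $W=\prod_r(X^{(r)})^{\alpha_r}$ with $|\alpha_r|=j$.
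If $\E W>0$, independence gives
\[
\E WS=\E W\cdot a(w^{(1)},\ldots,w^{(d)}),\qquad
w^{(r)}=\frac{\E[(X^{(r)})^{\alpha_r}X^{(r)}]}{\E(X^{(r)})^{\alpha_r}}.
\]
By Lemma \ref{poly}(ii), $\E WS\le A^{2d}\Phi_p(a)\E W$. This is also true if
$\E W=0$. Hence $\E S^{j+1}\le A^{2d}\Phi_p(a)\E S^j$, and induction gives
$\|S\|_{\lceil p\rceil}\le A^{2d}\Phi_p(a)$.
\end{proof}

For real coefficients we need two classical facts. Let $\zeta$ be a Steinhaus vector.
Since $\zeta$ and $\eps\zeta$ have the same law, the contraction principle gives
\begin{equation}\label{contr}
\tfrac12\Bigl\|\sum_ib_i\zeta_i\Bigr\|_p\le\Bigl\|\sum_ib_i\eps_i\Bigr\|_p
\le2\Bigl\|\sum_ib_i\zeta_i\Bigr\|_p,\qquad b\in\mathbb C^n.
\end{equation}
By the estimate of Montgomery-Smith and Hitczenko \cite{MS,Hi} for Rademacher sums
(Khintchine's inequality if $p\le2$) and by \eqref{contr}, for $b\in\R^n$ and $p\ge1$,
\begin{equation}\label{hit}
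\rho(b):=\Bigl\|\sum_ib_i\zeta_i\Bigr\|_p\sim
F(b):=\sup\bigl\{\ip bx:\ \max_i|x_i|\le1,\ |x|_2^2\le p\bigr\},
\end{equation}
with universal constants.

\begin{lem}\label{step}
Let each of $R,U\ge0$ satisfy \eqref{M}, their joint law being arbitrary. Then
\[
\|\rho(RU)\|_p\le CA^{32}\sup_{v\in Z^+_p(R)}\|\rho(vU)\|_p.
\]
\end{lem}

\begin{proof}
Let $\varphi(y)=\min(y,y^2)$. For $b\ge0$ we claim that
\begin{equation}\label{phi}
F(b)\le p+\sum_i\varphi(b_i),\qquad\mbox{and}\qquad
F(b)\le p\ \Longrightarrow\ \sum_i\varphi(b_i)\le p.
\end{equation}
The first statement follows from $yx\le x^2+\varphi(y)$ for $0\le x\le1$. For the
second, put $x_i=\min(b_i,1)$ and $B=\sum_i\varphi(b_i)=\ip bx\ge|x|_2^2$. If $B>p$,
then $x\sqrt{p/B}$ is admissible in \eqref{hit}, so $F(b)\ge\sqrt{pB}>p$.

Let $M=\sup\{F(vu):v\in Z^+_p(R),\ u\in Z^+_p(U)\}$. If $M=0$, then
$\E R_i\,\E U_i=0$ for all $i$, so $RU=0$ a.s. Otherwise we rescale $U$ so that
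$M=p$, which does not affect \eqref{M}. By \eqref{phi},
$\sum_i\varphi(v_iu_i)\le p$ for all $v\in Z^+_p(R)$ and $u\in Z^+_p(U)$.
Apply Lemma \ref{key} with $d=2$, $k=4$ and
$h_{ij}(x,y)=\mathbf 1_{\{i=j\}}\varphi(xy)$. It gives
\[
\|F(RU)\|_p\le p+\Bigl\|\sum_i\varphi(R_iU_i)\Bigr\|_p\le(1+2^8A^{32})M.
\]
Finally, $\sup_{u\in Z_p^+(U)}F(vu)\le\|F(vU)\|_p$ by Lemma \ref{dual}(ii), and we
conclude by \eqref{hit}.
\end{proof}

For a family $R=(R^{(1)},\ldots,R^{(d)})$ of nonnegative vectors, random or not, put
\[
S_\eps(R)=a(R^{(1)}\eps^{(1)},\ldots,R^{(d)}\eps^{(d)}),\qquad
S_\zeta(R)=a(R^{(1)}\zeta^{(1)},\ldots,R^{(d)}\zeta^{(d)}),
\]
where the $\zeta^{(r)}$ are Steinhaus vectors. Using \eqref{contr} conditionally
$d$ times, we get
\begin{equation}\label{ez}
2^{-d}\|S_\zeta(R)\|_p\le\|S_\eps(R)\|_p\le2^d\|S_\zeta(R)\|_p.
\end{equation}

\begin{prop}\label{freeze}
Suppose that $R=(R^{(1)},\ldots,R^{(d)})$, regarded as one vector in $\R_+^{nd}$,
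satisfies \eqref{M}. Then for all real coefficients and all $p\ge1$,
\begin{align}
\|S_\eps(R)\|_p&\le C(A,d)\sup_{v^{(r)}\in Z^+_p(R^{(r)})}
\|S_\eps(v^{(1)},\ldots,v^{(d)})\|_p,\label{fr1}\\
\|S_\eps(R)\|_{2p}&\le C(A,d)\|S_\eps(R)\|_p.\label{fr2}
\end{align}
\end{prop}

\begin{proof}
By \eqref{ez} we may work with $S_\zeta$. The single variable $|S_\zeta(R)|$
satisfies \eqref{M} with constant $(2A^2)^d$, by Lemma \ref{stein}. So \eqref{fr2}
follows from Lemma \ref{poly}(i).

To prove \eqref{fr1}, write $S_\zeta(R)=\sum_i\zeta^{(1)}_iR^{(1)}_iT_i$, where
\[
T_i=\sum_{i_2,\ldots,i_d}a_{i,i_2,\ldots,i_d}\prod_{r=2}^dR^{(r)}_{i_r}\zeta^{(r)}_{i_r}.
\]
By Lemma \ref{stein}, $U=(|T_i|)_i$ satisfies \eqref{M} with constant $(2A^2)^d$.
So does $R^{(1)}$. The vector $\zeta^{(1)}$ is independent of $(R^{(1)},T)$, and its
law is invariant under rotations of the coordinates. Hence Lemma \ref{step} gives
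\begin{align*}
\|S_\zeta(R)\|_p=\|\rho(R^{(1)}U)\|_p
&\le C(A,d)\sup_{v\in Z^+_p(R^{(1)})}\|\rho(vU)\|_p\\
&=C(A,d)\sup_{v\in Z^+_p(R^{(1)})}\|S_\zeta(v,R^{(2)},\ldots,R^{(d)})\|_p.
\end{align*}
For deterministic $v\ge0$, the vector $(v,R^{(2)},\ldots,R^{(d)})$ still satisfies
\eqref{M} with constant $A$. We may therefore repeat the argument for
$R^{(2)},\ldots,R^{(d)}$ in turn.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sign}]
By independence, $R=(|X^{(1)}|,\ldots,|X^{(d)}|)$ satisfies \eqref{M}. By
unconditionality, $S$ has the law of $S_\eps(R)$. The upper bound is \eqref{fr1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tails}]
The first bound follows from Chebyshev's inequality. By Lemma \ref{poly}(i) applied
to the joint vector, or by \eqref{fr2}, there is $D=D(A,d)\ge1$ such that
$\|S\|_{2q}\le D\|S\|_q$ for all $q\ge1$. The Paley--Zygmund inequality for $|S|^q$
gives
\[
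\Pro\bigl(|S|\ge\tfrac12\|S\|_q\bigr)\ge(1-2^{-q})^2D^{-2q}\ge e^{-Lq},
\qquad L=2\ln(2D).
\]
Take $q=\max(1,p/L)$. Then $e^{-Lq}=\min(e^{-L},e^{-p})$. Since $p\le Lq$, we also
have $\|S\|_q\ge c(A,d)\|S\|_p\ge c(A,d)\Theta_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{undec}]
In case (i), the upper bound is Lemma \ref{key} with
$h_\ii(x)=a_\ii x_1\cdots x_d$ and $k=d$. Moreover,
$\|S\|_{2p}\le A^{2d}\|S\|_p$ by Lemma \ref{poly}(i).

In case (ii) we use the decoupling theorem \cite{Kw,dlPMS}: if a real array $b$ is
symmetric and zero whenever two indices coincide, then
$\|b(\eps,\ldots,\eps)\|_p\sim_d\|b(\eps^{(1)},\ldots,\eps^{(d)})\|_p$ for all
$p\ge1$. Applied conditionally on $|X|$, it gives
\begin{equation}\label{dec}
\|S\|_p\sim_d\|S_\eps(R)\|_p,\qquad R=(|X|,\ldots,|X|).
\end{equation}
This $R$ satisfies \eqref{M}. Proposition \ref{freeze} yields the upper bound, and
also $\|S\|_{2p}\le C(A,d)\|S\|_p$.

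Now assume \eqref{MM}. In both cases let $R=(|X|,\ldots,|X|)$, and let $R'$ consist
of $d$ independent copies of $|X|$. Choose an even integer $m\in[p,2p]$. If
$|\alpha_1|=\ldots=|\alpha_d|=m$, then $d-1$ applications of \eqref{MM} give
\[
\prod_{r=1}^d\E|X|^{\alpha_r}\le A^{d^2m}\,\E|X|^{\alpha_1+\ldots+\alpha_d}.
\]
Thus $\E P(R')\le A^{d^2m}\E P(R)$ for every positive polynomial $P$ that is
homogeneous of degree $m$ in each of its $d$ vector arguments.

In case (i) take $P=a^m$. Then $\Phi_p(a)\le\|a(R')\|_m\le A^{d^2}\|S\|_m$.
In case (ii) take $P(x)=\E_\zeta|S_\zeta(x)^{m/2}|^2$, which is positive by
\eqref{parseval}. By Lemma \ref{dual}(ii), \eqref{ez} and \eqref{dec},
\[
\Psi_p(a)\le2^d\|S_\zeta(R')\|_m\le2^dA^{d^2}\|S_\zeta(R)\|_m\le C(A,d)\|S\|_m.
\]
In both cases $\|S\|_m\le\|S\|_{2p}\le C(A,d)\|S\|_p$, which proves the lower bound.
The tail bounds follow as in the preceding proof.
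\end{proof}

\begin{rem}
Each of the $d$ steps in Proposition \ref{freeze} costs at most $C(2A^2)^{32d}$.
So Theorem \ref{sign} holds with $C(A,d)=(2A)^{Cd^2}$.
\end{rem}

\section{Proofs of Theorems \ref{general} and \ref{optimal}}

Without \eqref{M}, the means under reweighted measures may be too large. We use
instead vectors that maximize an expected logarithm. The optimality condition below
is the usual one for log-optimal portfolios, see \cite{BC}.

\begin{proof}[Proof of Theorem \ref{general}]
(i) Let $M$ be the supremum in the statement, and assume that $\E S^p>0$.
Independently of the vectors $X^{(r)}$, choose a random sequence
$I=(\ii^1,\ldots,\ii^p)$ of multiindices with law
\[
\mu(I)=\frac1{\E S^p}\prod_{l=1}^pa_{\ii^l}\prod_{r=1}^d\E_X\prod_{l=1}^pX^{(r)}_{i^l_r}.
\]
Let $\mu_l$ be the conditional law of $\ii^l$ given $\ii^1,\ldots,\ii^{l-1}$, and let
$\pi^{l,r}$ be its $r$-th marginal. Put $Y^{(r)}=(X^{(r)})^{1+\kappa}$.

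Choose $u^{l,r}$, as a function of $\pi^{l,r}$, to maximize
$\sum_i\pi^{l,r}_i\ln u_i$ over $u\in Z^+_{p/\kappa}(Y^{(r)})$. Here and below such
sums run over the support of $\pi^{l,r}$. The vector $\E Y^{(r)}$ is admissible and
strictly positive on this support, so $u^{l,r}$ is strictly positive there too.
Differentiating at $u^{l,r}$ in the direction of another admissible vector $v$, we
get $\sum_i\pi^{l,r}_iv_i/u^{l,r}_i\le1$. By Lemma \ref{dual}(i),
\begin{equation}\label{comp}
\E_Xg_{l,r}^{\,p/\kappa}\le1,\qquad\mbox{where}\quad
g_{l,r}=\sum_i\pi^{l,r}_i\,Y^{(r)}_i/u^{l,r}_i.
\end{equation}

Let $w^{l,r}=(u^{l,r})^{1/(1+\kappa)}$ and
$\xi_{l,r}=Y^{(r)}_{i^l_r}/u^{l,r}_{i^l_r}$. Since $\mu(I)=\prod_l\mu_l(\ii^l)$,
every $I$ in the support of $\mu$ satisfies
\begin{equation}\label{ident}
\E S^p=\prod_{l=1}^p\frac{a_{\ii^l}\prod_rw^{l,r}_{i^l_r}}{\mu_l(\ii^l)}
\cdot\prod_{r=1}^d\E_X\prod_{l=1}^p\xi_{l,r}^{1/(1+\kappa)}.
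\end{equation}
The vectors $w^{l,r}$ depend only on $\ii^1,\ldots,\ii^{l-1}$. So each of the first
$p$ factors in \eqref{ident} has mean at most $M$ with respect to $I$.

We show that each of the last $d$ factors has mean at most $1$. The conditional mean
of $\xi_{l,r}$, given $X^{(r)}$ and $\ii^1,\ldots,\ii^{l-1}$, equals $g_{l,r}$.
Hence $\E\prod_l(\xi_{l,r}/g_{l,r})\le1$, with the convention $0/0=0$. By
\eqref{comp} and H\"older's inequality, $\E_X\prod_lg_{l,r}^{1/\kappa}\le1$ for every
$I$. Therefore
\[
\E\prod_l\xi_{l,r}^{1/(1+\kappa)}
\le\Bigl(\E\prod_l\frac{\xi_{l,r}}{g_{l,r}}\Bigr)^{\frac1{1+\kappa}}
\Bigl(\E\prod_lg_{l,r}^{1/\kappa}\Bigr)^{\frac\kappa{1+\kappa}}\le1.
\]
Take logarithms in \eqref{ident}, average over $I$, and apply Jensen's inequality to
each of the $p+d$ terms. This gives $\E S^p\le M^p$.

(ii) For $p\le2$ the triangle inequality gives $\|S\|_2\le A^d\E S\le A^d\Phi_1(a)$.
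For $p>2$ put
\[
m=\lceil p\rceil,\qquad s=p\ln(ep),\qquad
\kappa=\frac ms\le\min\Bigl(1,\frac2{\ln(ep)}\Bigr).
\]
Let $X$ be one of the vectors, and let $w\ge0$ satisfy
$w^{1+\kappa}\in Z^+_s(X^{1+\kappa})$. By (i) applied to $\|S\|_m$, it is enough to
show that $w\in2A^{12}Z^+_s(X)$.

Lemma \ref{dual}(i) gives $f\ge0$ with $\|f\|_{s'}\le1$ and
$w^{1+\kappa}\le\E fX^{1+\kappa}$. Put $v=\E fX\in Z^+_s(X)$. Since $4s\le(ep)^2$,
iteration of \eqref{one} yields
\[
\|X_i\|_{2s}\le A^{\log_2(4s)}\E X_i\le A^{3\ln(ep)}\E X_i.
\]
By H\"older's inequality,
\[
w_i^{1+\kappa}\le(\E fX_i)^{1-\kappa}(\E fX_i^2)^\kappa
\le v_i^{1-\kappa}\|X_i\|_{2s}^{2\kappa}\le A^{12}(v_i+\E X_i)^{1+\kappa}.
\]
Thus $w\le A^{12}(v+\E X)\in2A^{12}Z^+_s(X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
Fix $0<\theta\le1$ and let $p$ be large in terms of $\theta$. Put
\[
\delta=p^{-1/2},\qquad K=\ln(1/\delta)=\tfrac12\ln p,\qquad n=\lceil\theta p^2\rceil.
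\]
Let $\xi_1,\ldots,\xi_n$ be Bernoulli variables of mean $\delta$ and let
$\mathcal E$ be standard exponential, all independent. Define
\[
X_i=\delta+\eta\xi_i,\qquad\eta=\min(1,\mathcal E/p).
\]
From $\|\mathcal E\|_q\le q$ and $\Pro(\mathcal E\ge q)=e^{-q}$ we get
\begin{equation}\label{eta}
e^{-1}\min(1,q/p)\le\|\eta\|_q\le\min(1,q/p),\qquad q\ge1.
\end{equation}

We first check \eqref{lin}. Let $t\ge0$ be nonzero, $\tau=\sum_it_i$ and
$W=\ip t\xi$, so that $\ip tX=\delta\tau+\eta W$. If $q\le K$, then
$\|\eta W\|_{2q}\le2K\tau/p\le\delta\tau$, and \eqref{lin} holds with constant $2$.

If $q>K$, put $y=e\|W\|_q$. Then $\Pro(W\ge y)\le e^{-q}$ and
$\max_it_i\le\delta^{-1/q}\|W\|_q\le y$. Cut the sum $W$ into consecutive blocks,
closing a block as soon as its sum reaches $y$. Every block has sum less than $2y$,
and each successive block is completed with conditional probability at most $e^{-q}$.
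Hence $\Pro(W\ge2jy)\le e^{-jq}$ for integers $j\ge1$. So $W$ is stochastically
dominated by $2y(1+\mathcal E/q)$, and $\|W\|_{2q}\le6e\|W\|_q$. Together with
\eqref{eta}, this gives \eqref{lin} with constant $1+12e^2<100$.

Next we bound the set $Z^+_q(X)$. For all $\lambda\ge0$,
\[
\ln\E e^{\lambda\xi_i}\le\delta\lambda+2\lambda^2/K.
\]
Indeed, for $\lambda\ge K/2$ the left side is at most $\lambda$. For
$\lambda\le K/2$ it is at most
$\delta(e^\lambda-1)\le\delta\lambda+e^{-K/2}\lambda^2/2$. Consequently, if $t\ge0$
and $|t|_2=1$, then $\|(W-\delta\tau)_+\|_q\le C\sqrt{q/K}$. Taking $t=v/|v|_2$ in
the definition of $Z_q^+(X)$, we obtain
\begin{equation}\label{radius}
|v|_2\le2\delta\sqrt n+C\sqrt{q/K}\qquad\mbox{for }v\in Z^+_q(X).
\end{equation}
For $q=\theta p\ln p$ this gives $\ip uv\le C\theta p$ for all $u,v\in Z^+_q(X)$.

On the other hand, $\ip X{X'}\ge\eta\eta'B$, where $B=\ip\xi{\xi'}$ is binomial with
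parameters $n$ and $1/p$. For $m=\lfloor\sqrt\theta\,p\rfloor$,
\[
\Pro(B=m)\ge\Bigl(\frac n{mp}\Bigr)^m\Bigl(1-\frac1p\Bigr)^n
\ge\theta^{m/2}e^{-4\theta p}\ge e^{-5p}.
\]
By \eqref{eta}, $\|\ip X{X'}\|_p\ge e^{-7}m\ge c\sqrt\theta\,p$. The ratio of the two
quantities in the theorem is thus at least $c/\sqrt\theta$, which exceeds $M$ for
small $\theta$.
\end{proof}

\begin{rem}
For real coefficients, weakening \eqref{M} to condition \eqref{lin} on the moduli
costs a power of $p$, already in order one. Take the vector $X$ above with
$\theta=1$. With probability at least $1/2$ it has
$\sum_i\xi_i\ge p^{3/2}/2$, so \eqref{hit} and \eqref{eta} give
$\|\sum_i\eps_iX_i\|_p\ge cp^{5/4}$. On the other hand, \eqref{hit} and
\eqref{radius} give $\|\sum_i\eps_iv_i\|_p\le Cp$ for every $v\in Z^+_p(X)$.
\end{rem}

\end{document}
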